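# Exactness and Approximation Criteria for N-ary Max-sum Diffusion over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed points of n-ary max-sum diffusion with unary messages are known to be global optima if the interactions are supermodular on chains. We replace supermodularity with a necessary and sufficient condition. For a finite language of any arity, the diffusion bound converges to the optimum, on all problems and from all initial messages, if and only if one of finitely many explicit linear systems is feasible. Convergence is then geometric, although our rate deteriorates exponentially with the problem size. For real-valued languages, a second criterion decides which approximation guarantees hold. As an application, we prove exactness for a class of high-arity problems on trees which need not be supermodular under any ordering of the states.

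## 1. Introduction

Maximising a sum of functions of discrete variables is known as MAP-MRF or soft constraint optimisation. Max-sum diffusion, due to Kovalevsky and Koval, decreases the upper bound given by Schlesinger's linear programming (LP) relaxation of this problem; see the survey [15]. It can stall above the optimum even if the relaxation is exact.

Werner [16, Theorem 2] proved that this does not happen if all interactions are supermodular on chains: at a fixed point, the lowest active states form an optimal solution. The result extends to unknown orders and to virtual arc consistency [17, 1]. Fixed points also solve the relaxation of binary problems with two states [9]. Dlask and Werner [3] gave a further class of LPs solved by coordinate descent.

The languages for which the relaxation itself is exact have been characterised by Kolmogorov, Thapper and Živný [8]. We give the counterpart of their result for diffusion. Our contributions are as follows.

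**Geometric convergence (§3).** We introduce a certificate, made of signed distributions, that bounds every fixed point. Any excess of the diffusion bound over the certified value decays geometrically. In particular, supermodular problems are solved to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps, whereas [16] assumes convergence.

Schlesinger and Antoniuk [12] showed that diffusion approaches arc consistency. Voráček and Werner [13] proved, for arbitrary finite weights, that the messages converge and that the updates fall below $\varepsilon$ within $O(1/\varepsilon)$ sweeps. Like theirs, our constant is exponential in the problem size, and we do not claim polynomial time. Geometric rates are known for a different, projection-based method for submodular problems [10].

**A criterion of exactness (§4).** Our main result, Theorem 2, characterises the finite languages on which diffusion reaches the optimum from every starting point. Arities and domains are arbitrary, weights $-\infty$ are allowed, and the language need not contain all unary functions. The criterion is decidable for rational weights. It also provides a rule for reading off a solution, of which "take the lowest active state" is a special case.

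The proof borrows two ideas. One is to use a variable for every set of states, as in the theory of crisp arc consistency [4, 2]. The other is to obtain a certificate from Farkas' lemma, as in [8].

**A criterion of approximation (§5).** For any finite real-valued language, tractable or not, we characterise the additive and multiplicative guarantees valid at all fixed points.

**Applications (§6–7).** We extend Werner's theorem from chains to trees, for interactions of any arity that have suitable supermodular extensions. We also show that it extends neither to general lattices nor to ternary $k$-submodular costs.

Throughout, messages pass between a hyperedge and single variables. Such messages preserve supermodularity on chains, as the proof in [16] requires. We write $\bar{\mathbb R}=\mathbb R\cup\{-\infty\}$ and $\langle\gamma,f\rangle=\sum_t\gamma(t)f(t)$. The set on which $f$ is finite is $\operatorname{dom}f$, the unit mass at $t$ is $\delta_t$, and $[\![\cdot]\!]$ is the 0-1 indicator.

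## 2. Problem formulation

Each variable $v$ of a finite set $V$ has a finite domain $X_v$. Let $E$ be a finite list of non-empty subsets of $V$. Every singleton occurs in it exactly once, while larger sets may be repeated. Each $A\in E$ carries an interaction $\theta_A\colon X_A\to\bar{\mathbb R}$, where $X_A=\prod_{v\in A}X_v$. The problem is to find

$$F^*=\max_x F(x),\qquad F(x)=\sum_{A\in E}\theta_A(x_A).$$

We assume that $\operatorname{dom}\theta_A$ projects onto $X_v$ for every $v\in A$, so that all updates below are real numbers. Repeatedly deleting unsupported states either ensures this or shows that $F^*=-\infty$. The deletion preserves supermodularity on chains.

A *pencil* is a triplet $(A,v,x_v)$ with $|A|\ge2$ and $v\in A$. It carries a message $\varphi_{A,v}(x_v)\in\mathbb R$. The messages define equivalent weights

$$\theta^\varphi_A(x_A)=\theta_A(x_A)+\sum_{v\in A}\varphi_{A,v}(x_v),\qquad
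\theta^\varphi_v(x_v)=\theta_v(x_v)-\sum_{A\ni v,\ |A|\ge2}\varphi_{A,v}(x_v)$$

and the upper bound $U(\varphi)=\sum_{A\in E}\max\theta_A^\varphi\ge F^*$.

**Algorithm 1** (n-ary max-sum diffusion [16]). Start from any $\varphi^0$ and repeat the following *sweep*: for every pencil $(A,v,x_v)$, once and in any order, set

$$\varphi_{A,v}(x_v)\mathrel{+}=\tfrac12\Big[\theta^\varphi_v(x_v)-\max_{x_{A\setminus\{v\}}}\theta^\varphi_A(x_A)\Big].$$

The order may change from sweep to sweep. We denote by $\varphi^t$ the messages after $t$ sweeps.

A *consistent family* consists of non-empty sets $R_A\subseteq\operatorname{dom}\theta_A$, $A\in E$, such that the projection of $R_A$ to each $v\in A$ equals $S_v:=R_{\{v\}}$. Maximisers of $\theta^\varphi_A$ are called *active*. We call $\varphi$ *arc consistent* if some consistent family contains only active joint states. This is the virtual arc consistency of [1]. A fixed point is arc consistent, because the sets of all its active joint states form a consistent family.

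**Lemma 1.** *Let $\varphi$ be arc consistent. There is a starting point from which Algorithm 1 keeps the bound equal to $U(\varphi)$. If all weights are real, there is a fixed point with this bound.*

*Proof.* We may assume that the hypergraph is connected. Fix a consistent family of active joint states. Adding constants to the functions $\varphi_{A,v}$, we can make all maxima $\max\theta^\varphi_A$ equal to $M=U(\varphi)/|E|$.

Let $W$ be the set of vectors $\theta^{\varphi'}$ whose entries are at most $M$ and equal $M$ on the family. An update with $x_v\in S_v$ does nothing to such a vector. Any other update leaves the entries of the family untouched and creates no entry above $M$. Thus the algorithm stays in $W$, where the bound is $U(\varphi)$.

For real weights, every entry of a vector in $W$ is at least $\min F-(|E|-1)M$, so $W$ is compact. Choose the vector whose entries, sorted decreasingly, are lexicographically least (sorted entries are also used in [13]). A non-zero update strictly lowers the maximum of the entries it touches, so it would give a lexicographically smaller vector in $W$. Hence the chosen vector is a fixed point. ∎

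## 3. Certifying the bound

Let $R$ be a non-empty subset of a finite set $Y$. An *extrapolation of $R$ in $Y$* is a vector $\gamma\in\mathbb R^Y$ such that

$$\sum_{t\in Y}\gamma(t)=1,\qquad \gamma(t)\le0\quad\text{for }t\notin R.$$

Its *size* is the sum of its positive components. If $f\le\psi$ on $Y$, $f\ge\psi-\eta$ on $R$, and $\gamma$ has size at most $\kappa$, then

$$\langle\gamma,f\rangle=\psi-\langle\gamma,\psi-f\rangle\ge\psi-\kappa\eta. \tag{1}$$

In particular, $\langle\gamma,f\rangle\ge\max f$ if $R$ consists of maximisers of $f$.

We call a real number $B$ *certified with size $\kappa$* for a problem if the following holds. For every consistent family there are extrapolations $\gamma_A$ of $R_A$ in $\operatorname{dom}\theta_A$, of size at most $\kappa$, such that the marginal of $\gamma_A$ on each $v\in A$ is $\gamma_{\{v\}}$ and $\sum_A\langle\gamma_A,\theta_A\rangle\le B$.

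Since the marginals agree, the messages cancel. For every $\varphi$ we have

$$\sum_{A\in E}\langle\gamma_A,\theta^\varphi_A\rangle=\sum_{A\in E}\langle\gamma_A,\theta_A\rangle\le B. \tag{2}$$

**Theorem 1.** *Let $B$ be certified with size $\kappa$. Then $U(\varphi)\le B$ for every arc consistent $\varphi$.*

*Suppose moreover that the hypergraph is connected and has $p\ge1$ pencils. Let $\Delta$ bound both the arities and the number of non-unary hyperedges at a variable. Let $M_0$ be the largest entry of $\theta^{\varphi^0}$. Then*

$$U(\varphi^t)-B\le\Big(1-\frac1{\kappa\,16^{p\Delta}}\Big)^{\lfloor t/(2p)\rfloor}\big(|E|M_0-B\big). \tag{3}$$

*Proof.* The first claim follows from (2) and from (1) with $\eta=0$.

For the second, we consider only the finite entries of the weight vector. Each pencil $(A,v,x_v)$ has two *sides*: the entry $(\{v\},x_v)$, and the set of entries $(A,x_A)$ that extend $x_v$. Let $M_t$ be the largest entry after $t$ sweeps. Fix $t$, and call $M_t$ minus the current value of an entry its *deficit*.

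Consider an update, and let $a$ and $b$ be the least deficits on its two sides. A deficit $e\ge a$ on the first side becomes

$$e+(b-a)/2\ge(e+b)/2, \tag{4}$$

and symmetrically on the second side. Thus deficits stay non-negative, and $M_t$ is non-increasing in $t$.

Let $e^j$ be the vector of deficits after $t+j$ sweeps, and put $\beta=4^\Delta$. A sweep touches each entry at most $\Delta$ times, and by (4) each touch at worst halves its deficit. Hence

$$e^{j+1}_i\ge e^j_i/\beta,\qquad e^{j+1}_i\ge\min_{i'\in\sigma}e^j_{i'}/\beta, \tag{5}$$

where $\sigma$ is the side opposite to entry $i$ in any pencil touching $i$. For the second inequality, count at most $\Delta-1$ halvings on $\sigma$ before that pencil is updated, one in (4), and at most $\Delta-1$ at $i$ afterwards.

Put $\varepsilon=M_t-M_{t+2p}$ and

$$Q_j=\{\,i\mid e_i^j\le\beta^{2p-j}\varepsilon\,\},\qquad j=0,\dots,2p.$$

The set $Q_{2p}$ is non-empty. By (5), $Q_{j+1}\subseteq Q_j$, and if $Q_{j+1}$ meets a side then $Q_j$ meets the opposite side. There are $2p$ sides and every $Q_j$ meets at least one. So for some $j<2p$, the sets $Q_j$ and $Q_{j+1}$ meet the same sides.

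This $Q_j$ meets both sides or neither side of every pencil. By connectivity it contains an entry of every hyperedge, so it is a consistent family. Applying (1) and (2) at $\varphi^{t+j}$ gives

$$B\ge|E|\,(M_t-\kappa\beta^{2p}\varepsilon).$$

With $g_t=|E|M_t-B$, this reads $g_t\le\kappa\,16^{p\Delta}(g_t-g_{t+2p})$. Iterating, and using that $g_t$ is non-increasing and $U(\varphi^t)\le|E|M_t$, we obtain (3). ∎

Disconnected problems are treated componentwise. A component with no pencil is arc consistent from the start.

## 4. Which languages are solved exactly?

A *finite language* $\Gamma$ consists of finitely many disjoint finite domains and finitely many functions $\theta\colon D_1\times\dots\times D_k\to\bar{\mathbb R}$ on them. As in §2, $\operatorname{dom}\theta$ must project onto each $D_i$.

In a *$\Gamma$-problem*, each $X_v$ is one of the domains, and each unary interaction is a non-negative combination of unary members of $\Gamma$. Every other interaction is a non-negative multiple of one member of $\Gamma$, applied to distinct variables. Zero coefficients are allowed, with $0\cdot(-\infty)=-\infty$.

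### 4.1. The criterion

Let $\mathcal S$ be the set of all non-empty subsets of the domains. A *system* $\mu$ assigns to each $S\in\mathcal S$ an extrapolation $\mu_S$ of $S$ in its domain.

A *type* is a pair $c=(\theta,R)$ with $\theta\in\Gamma$ and $\emptyset\ne R\subseteq\operatorname{dom}\theta$. We write $\theta_c$ for its function and $S_{c,1},\dots,S_{c,k}$ for the projections of $R$. Its value is given by the linear program

$$\operatorname{val}_\mu(c)=\inf\big\{\langle\gamma,\theta\rangle\ \big|\ \gamma\text{ extrapolates }R\text{ in }\operatorname{dom}\theta\text{ and has marginals }\mu_{S_{c,1}},\dots,\mu_{S_{c,k}}\big\},$$

where $\inf\emptyset=+\infty$.

A *decoder* $h$ assigns to each $S\in\mathcal S$ a state in its domain, in such a way that $h(c):=(h(S_{c,1}),\dots,h(S_{c,k}))$ lies in $\operatorname{dom}\theta_c$ for every type $c$.

**Theorem 2.** *For a finite language $\Gamma$, the following are equivalent.*

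*(a) For every $\Gamma$-problem, every arc consistent $\varphi$ satisfies $U(\varphi)=F^*$.*

*(b) There are a decoder $h$ and a system $\mu$ such that*

$$\operatorname{val}_\mu(c)\le\theta_c(h(c))\quad\text{for every type }c. \tag{6}$$

*(c) For every $\Gamma$-problem there is $\rho<1$ such that $U(\varphi^t)=F^*+O(\rho^t)$ for every starting point and all sweep orders.*

*(d) For every $\Gamma$-problem, $U(\varphi^t)\to F^*$ for every starting point and all sweep orders.*

*Under (b), every consistent family of active joint states yields the optimal solution $x_v=h(S_v)$. If $\Gamma$ is real-valued, the four conditions hold if and only if every fixed point of every $\Gamma$-problem satisfies $U(\varphi)=F^*$.*

There are finitely many decoders. For each of them, (6) amounts to a finite linear system in $\mu$ and the vectors $\gamma$. Hence the conditions are decidable if the finite weights of $\Gamma$ are rational.

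**Example.** Let the domains be chains and the functions supermodular. Take $h(S)=\min S$ and $\mu_S=\delta_{\min S}$. Given a type $c=(\theta,R)$, choose $t^j\in R$ whose $j$-th component is $\min S_{c,j}$. Put $u^j=t^1\wedge\dots\wedge t^j$ and

$$\gamma=\sum_{j=1}^k\delta_{t^j}-\sum_{j=2}^k\delta_{u^{j-1}\vee t^j}. \tag{7}$$

Replacing two tuples by their meet and join preserves marginals, so $\gamma$ has the marginals of $\delta_{u^k}$. Here $u^k=h(c)$. Adding $k-1$ supermodular inequalities shows that all these tuples lie in $\operatorname{dom}\theta$ and that $\langle\gamma,\theta\rangle\le\theta(u^k)$.

This recovers [16, Theorem 2]. It also gives (3) with $B=F^*$ and $\kappa$ equal to the arity of the problem, so the rate does not depend on the weights.

### 4.2. A universal family of problems

To prove necessity, we describe arc consistent messages by a polyhedral cone. Its points $z$ have the following coordinates:

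- a coefficient $w_c$ for each type $c$;
- a number $\psi_c$ and messages $\varphi_{c,i}\colon D_i\to\mathbb R$ for each non-unary type $c$;
- a number $\psi_S$ for each $S\in\mathcal S$.

For a non-unary type $c$ and $t\in\operatorname{dom}\theta_c$, and for $S\in\mathcal S$ and $x$ in its domain, define the slacks

$$\begin{aligned}
s_c(t)&=\psi_c-w_c\theta_c(t)-\sum_i\varphi_{c,i}(t_i),\\
s_S(x)&=\psi_S-\sum_{c=(\theta,S)\text{ unary}}w_c\theta(x)+\sum_{\substack{c\text{ non-unary},\ i\\ S_{c,i}=S}}\varphi_{c,i}(x).
\end{aligned}$$

Let $K$ be the cone on which all $w_c$ and all slacks are non-negative, $s_c$ vanishes on $R$ for $c=(\theta,R)$, and $s_S$ vanishes on $S$. Let $\psi(z)$ denote the sum of all $\psi_c$ and $\psi_S$.

Let $r$ be the largest arity in $\Gamma$. For $z\in K$ and $m\ge r$, we build a $\Gamma$-problem $\Pi(z,m)$ together with messages.

Take $m$ variables for each $S\in\mathcal S$, called the *copies* of $S$. Each copy has the domain containing $S$ and the unary interaction $\frac1m\sum_{c=(\theta,S)}w_c\theta$. For each non-unary type $c$, consider all tuples of distinct variables whose $i$-th member is a copy of $S_{c,i}$, and let $N_c$ be their number. Put on each such tuple the interaction $w_c\theta_c/N_c$, with messages $\varphi_{c,i}/N_c$.

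A copy of $S_{c,i}$ is the $i$-th member of exactly $N_c/m$ tuples. Hence the equivalent weights are $(\psi_c-s_c)/N_c$ and $(\psi_S-s_S)/m$. The sets $R$ and $S$ therefore form a consistent family of active joint states. Thus *the messages of $\Pi(z,m)$ are arc consistent and have bound $\psi(z)$.*

**Lemma 2.** *Let real numbers $y_c$ satisfy $\psi(z)\le\sum_cw_cy_c$ for all $z\in K$. Then there is a system $\mu$ with $\operatorname{val}_\mu(c)\le y_c$ for every type $c$.*

*Proof.* By Farkas' lemma, there is an identity of linear forms

$$\sum_cw_cy_c-\psi(z)=-\sum_{c\text{ non-unary}}\langle\gamma_c,s_c\rangle-\sum_S\langle\mu_S,s_S\rangle+\sum_c\alpha_cw_c,$$

where $\alpha_c\ge0$, $\gamma_c\le0$ outside $R$ for $c=(\theta,R)$, and $\mu_S\le0$ outside $S$.

We compare coefficients. Those of $\psi_c$ and $\psi_S$ show that $\gamma_c$ and $\mu_S$ sum to one. Those of $\varphi_{c,i}(x)$ show that the $i$-th marginal of $\gamma_c$ is $\mu_{S_{c,i}}$. That of $w_c$ gives $y_c=\langle\gamma_c,\theta_c\rangle+\alpha_c$, with $\mu_S$ in place of $\gamma_c$ if $c=(\theta,S)$ is unary. ∎

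### 4.3. Proof of Theorem 2

(b)⇒(c). For each type, fix an extrapolation witnessing (6). Let $\kappa$ bound the sizes of these finitely many vectors and of all $\mu_S$.

Given a consistent family in a $\Gamma$-problem, let $\gamma_A$ be the vector fixed for the type of $R_A$, and let $\gamma_{\{v\}}=\mu_{S_v}$. The marginals agree. For $x_v=h(S_v)$, the value $F(x)$ is finite, and (6) gives

$$\sum_A\langle\gamma_A,\theta_A\rangle\le F(x)\le F^*.$$

So $F^*$ is certified, and Theorem 1 applied to each component gives (c). If the family is active at $\varphi$, the left-hand side is at least $U(\varphi)$ by (1) and (2). Then $x$ is optimal.

(c)⇒(d) is immediate. Lemma 1 gives (d)⇒(a), and also the claim about fixed points.

(a)⇒(b). For a decoder $h$, consider the linear form

$$L_h(z)=\sum_{c\text{ non-unary}}s_c(h(c))+\sum_Ss_S(h(S))=\psi(z)-\sum_cw_c\theta_c(h(c)).$$

It is non-negative on $K$. We claim that for every $z\in K$ there is a decoder with $L_h(z)=0$.

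Let $d$ be the largest domain size and $m=rd$. By (a), some solution of $\Pi(z,m)$ attains the bound, so all its joint states are active. For each $S$, some state is taken by at least $r$ copies of $S$; call it $h(S)$. For every non-unary type $c$, one of its $N_c$ tuples then takes the joint state $h(c)$. This joint state is active, so $h(c)\in\operatorname{dom}\theta_c$ and $s_c(h(c))=0$. Likewise $s_S(h(S))=0$. This proves the claim.

Suppose that for every decoder $h$ there were a point $z_h\in K$ with $L_h(z_h)>0$. Then all the forms $L_h$ would be positive at $\sum_hz_h\in K$, contradicting the claim. Hence some $L_h$ vanishes on all of $K$. Lemma 2 with $y_c=\theta_c(h(c))$ gives (6). ∎

## 5. Which approximations are guaranteed?

The same cone determines how bad a fixed point can be when (6) fails. Let $\Gamma$ be real-valued, and assign to each $\theta\in\Gamma$ a real-valued *target* $\theta'$ with the same arguments. For a $\Gamma$-problem, let $F'$ arise from $F$ by replacing each member of $\Gamma$ with its target and keeping the coefficients. We ask whether fixed points satisfy $U(\varphi)\le\max F'$.

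The choice $\theta'=\theta+\varepsilon$ expresses an additive error of $\varepsilon$ per unit coefficient. The choice $\theta'=\alpha\theta$ expresses an approximation ratio.

A *random decoder* $q$ assigns to each $S\in\mathcal S$ a probability distribution $q_S$ on its domain. Let $\theta'_c(q)$ be the expectation of $\theta'_c$ when its arguments are drawn independently from $q_{S_{c,1}},\dots,q_{S_{c,k}}$.

**Theorem 3.** *For a finite real-valued language with real-valued targets, the following are equivalent.*

*(a) Every fixed point of every $\Gamma$-problem satisfies $U(\varphi)\le\max F'$.*

*(b) There are a system $\mu$ and a finitely supported distribution on random decoders such that $\operatorname{val}_\mu(c)\le\mathbb E_q\,\theta'_c(q)$ for every type $c$.*

*(c) For every $\Gamma$-problem there is $\rho<1$ such that $U(\varphi^t)\le\max F'+O(\rho^t)$ for every starting point and all sweep orders.*

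*Proof.* (b)⇒(c). Given a consistent family, choose the $\gamma_A$ as in §4.3. Draw $q$, and then draw each $x_v$ independently from $q_{S_v}$. By (b),

$$\sum_A\langle\gamma_A,\theta_A\rangle\le\mathbb EF'(x)\le\max F'.$$

So $\max F'$ is certified, and Theorem 1 applies to each component.

(c)⇒(a). Start the algorithm at the fixed point.

(a)⇒(b). Fix $z\in K$. By Lemma 1 and (a), we have $\psi(z)\le\max F'$ in $\Pi(z,m)$.

Given a solution $x$ of this problem, let $q_S$ be the empirical distribution of the states of the copies of $S$. At most $r$ copies, drawn independently and uniformly, are distinct with probability $1-O(1/m)$. Hence

$$F'(x)=\sum_cw_c\theta'_c(q)+O(1/m),$$

uniformly in $x$.

Let $Y$ be the convex hull of the vectors $(\theta'_c(q))_c$ over all random decoders. It is compact. Letting $m\to\infty$ gives

$$\max_{y\in Y}\Big[\sum_cw_cy_c-\psi(z)\Big]\ge0\qquad\text{for all }z\in K.$$

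Apply the minimax theorem to $Y$ and the intersection of $K$ with the unit ball. It gives a single $y\in Y$ for which the bracket is non-negative on all of $K$. Lemma 2 now yields (b). ∎

By Carathéodory's theorem, the support in (b) needs at most one more point than there are types. So (b) is a first-order statement over the reals, and it is decidable for rational data. The principle that a worst-case gap is matched by a rounding scheme is familiar from semidefinite relaxations [11].

For example, let the domains be chains and let the supermodular inequality be violated by at most $\varepsilon$. Then (7) gives $\langle\gamma,\theta\rangle\le\theta(h(c))+(k-1)\varepsilon$. So at a fixed point the error is at most $(k-1)\varepsilon$ per unit coefficient of a $k$-ary interaction.

## 6. Supermodular problems on trees

Let each $X_v$ be the vertex set of a rooted tree. The subtrees containing the root form a distributive lattice $\mathcal I_v$ under intersection and union. Let ${\downarrow}x$ be the path from the root to state $x$, and let ${\downarrow}S=\bigcup_{x\in S}{\downarrow}x$. All this notation applies to tuples componentwise.

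An *extension* of $\theta_A$ is a supermodular function $\Theta_A\colon\prod_{v\in A}\mathcal I_v\to\bar{\mathbb R}$ such that $\Theta_A({\downarrow}x_A)=\theta_A(x_A)$ for all $x_A$.

**Theorem 4.** *Let every $\theta_A$ have an extension $\Theta_A$. Then*

$$B=\max_{I}\sum_{A\in E}\Theta_A(I_A)$$

*is certified with size $\max_A\sum_{v\in A}|X_v|$. If this maximum is attained at a tuple of root paths, then every arc consistent $\varphi$ satisfies $U(\varphi)=F^*$, and the bound converges to $F^*$ geometrically from every starting point.*

*Proof.* Take a consistent family. Choose $t^1,\dots,t^m\in R_A$ that together cover all the projections $S_v$, with $m\le\sum_{v\in A}|X_v|$. Put $I^j={\downarrow}t^1\cup\dots\cup{\downarrow}t^j$.

A subtree containing the root meets a root path in a root path. So for $j\ge2$ we have $I^{j-1}\cap{\downarrow}t^j={\downarrow}u^j$ for some joint state $u^j$. Supermodularity gives

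$$\Theta_A(I^j)+\theta_A(u^j)\ge\Theta_A(I^{j-1})+\theta_A(t^j),$$

and by induction all terms are finite. Hence

$$\gamma_A=\sum_{j=1}^m\delta_{t^j}-\sum_{j=2}^m\delta_{u^j}$$

is an extrapolation of $R_A$, and $\langle\gamma_A,\theta_A\rangle\le\Theta_A(({\downarrow}S_v)_{v\in A})$.

Let $\nu$ be the marginal of $\gamma_A$ on $v$. The same telescoping, applied to indicator vectors, gives

$$\sum_{x\in X_v}\nu(x)\mathbf 1_{{\downarrow}x}=\mathbf 1_{{\downarrow}S_v}.$$

The vectors $\mathbf 1_{{\downarrow}x}$ form a triangular basis, so $\nu$ is determined by $S_v$. Thus the marginals agree for all $A\ni v$, including $A=\{v\}$. Summing over $A$ certifies $B$.

If the maximum is attained at root paths, then $B=F^*$ and Theorem 1 applies. ∎

If the trees are chains, every member of $\mathcal I_v$ is a root path, and we are back at supermodular problems. We now give a class with branching trees.

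Let all variables share one tree $T$ with edge lengths $\ell_e>0$. Let $T_e$ be the set of vertices below edge $e$. For $|A|\ge2$, let $c_A\colon2^A\to\mathbb R$ be submodular and symmetric, i.e., $c_A(Z)=c_A(A\setminus Z)$. Consider the interaction

$$\theta_A(x_A)=-\sum_e\ell_e\,c_A(\{\,v\in A\mid x_v\in T_e\,\}). \tag{8}$$

For $c_A(Z)=[\![\emptyset\ne Z\ne A]\!]$, this is minus the length of the smallest subtree containing the states $x_v$, $v\in A$. For $c_A(Z)=\min\{|Z|,|A\setminus Z|\}$, it is minus their total distance to a median.

**Corollary.** *Let all non-unary interactions have the form (8), and let each $\theta_v$ be concave along every path of $T$ with respect to the lengths $\ell_e$. Then every arc consistent $\varphi$ satisfies $U(\varphi)=F^*$, and the bound converges to $F^*$ geometrically from every starting point.*

*Proof.* For a tuple $I$ of rooted subtrees, let $Z_e(I)$ be the set of variables $v$ such that $I_v$ contains edge $e$. This map preserves unions and intersections. So substituting $Z_e(I)\cap A$ into (8) defines an extension.

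Let $\sigma_{v,e}$ be the slope of $\theta_v$ along $e$, away from the root. Extend $\theta_v$ by the modular function $\theta_v(\text{root})+\sum_{e\text{ in }I_v}\ell_e\sigma_{v,e}$. Up to a constant, the sum of all extensions is $-\sum_e\ell_eH_e(Z_e(I))$, where

$$H_e(Z)=C(Z)-\sum_{v\in Z}\sigma_{v,e},\qquad C(Z)=\sum_{|A|\ge2}c_A(Z\cap A).$$

Let $Y_e$ be an inclusion-minimal minimiser of $H_e$. We show that these sets come from one solution.

If $e'$ is a child of $e$, concavity gives $\sigma_{v,e'}\le\sigma_{v,e}$. Together with submodularity of $C$, this yields

$$H_e(Y_e\cup Y_{e'})+H_{e'}(Y_e\cap Y_{e'})\le H_e(Y_e)+H_{e'}(Y_{e'}).$$

So $Y_e\cap Y_{e'}$ minimises $H_{e'}$, and hence $Y_{e'}\subseteq Y_e$.

If $e$ and $e'$ are siblings, concavity gives $\sigma_{v,e}+\sigma_{v,e'}\le0$. Since $C$ is symmetric, submodularity applied to $Z$ and $V\setminus Z'$ gives $C(Z\setminus Z')+C(Z'\setminus Z)\le C(Z)+C(Z')$. Therefore

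$$H_e(Y_e\setminus Y_{e'})+H_{e'}(Y_{e'}\setminus Y_e)\le H_e(Y_e)+H_{e'}(Y_{e'}).$$

By minimality, $Y_e\cap Y_{e'}=\emptyset$.

Thus, for each $v$, the edges $e$ with $v\in Y_e$ form a root path. These paths minimise all the $H_e$ simultaneously, and Theorem 4 applies. ∎

The edge-by-edge decomposition used here goes back to Kolen [7]. For stars, submodular extensions were studied as network representations in [6, 5]. Those works solve the problem by minimum cuts. In Theorem 4, the extension occurs only in the analysis, and Algorithm 1 needs to know neither the trees nor the extension.

The class (8) is not covered by permuted supermodularity [17, 1]. Take unit lengths and three neighbours of one vertex. On these states, minus the tree distance is $2[\![x=y]\!]-2$. If this function were supermodular, its maximisers would form a sublattice, so the orders on its two arguments would agree. For $a<b<c$, supermodularity would then require $\theta(a,b)+\theta(b,c)\ge\theta(a,c)+\theta(b,b)$, i.e., $-4\ge-2$.

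## 7. When an exact relaxation is not enough

The LP relaxation is exact for supermodular functions on any finite lattice and for $k$-submodular costs [8]. Theorem 2 shows that diffusion can stall on both classes. In each example it suffices to examine $\mu_D$ for the whole domain $D$.

**Lattices.** Let $D=\{0,1\}^2$, which is a sublattice of every lattice other than a chain. Define $\theta$ on $D^6$ to be $0$ on the tuples $((y_i,y_j))_{i<j}$ with $y\in\{0,1\}^4$, and $-\infty$ elsewhere. These tuples form a sublattice, so $\theta$ is supermodular.

Suppose that (6) holds. Put $n_{ij}=[\![y_i\ne y_j]\!]$ and $\tau=\mu_D(0,1)+\mu_D(1,0)$.

The vectors $y$ with two ones have all six projections equal to $D$. They maximise $\sum_{i<j}n_{ij}$, with value $4$. So (1) gives $6\tau\ge4$.

The vectors with $y_1+y_2=y_3+y_4$ also have all projections equal to $D$. They maximise

$$n_{12}+n_{34}-n_{13}-n_{14}-n_{23}-n_{24}=-(y_1+y_2-y_3-y_4)^2,$$

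with value $0$. So $-2\tau\ge0$, a contradiction. Hence on some problem and from some starting point, the bound does not converge to the optimum.

**Ternary $k$-submodular costs.** Let $D=\{0,1,\dots,6\}$, and call the non-zero states *leaves*. By [14, Theorem 7], a non-negative function on $D^3$ is $k$-submodular (here $k=6$) if and only if it has the following two properties:

- Its restriction to any product $\prod_i\{0,a_i\}$, with leaves $a_i$, is submodular.
- The increments caused by changing a zero component to two different leaves have a non-negative sum.

Let $|t|$ be the number of leaves in $t\in D^3$. For each two-element set $P$ of leaves, fix a bijection $\pi$ from the other four leaves to $P^2$. Let $C_P$ consist of the twelve triples that have a leaf $u\notin P$ in one position and $\pi(u)$ in the other two. Let $G$ consist of the nine triples $(a,a+3,0)$, $(0,a,a+3)$, $(a+3,0,a)$ with $a=1,2,3$. Define

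$$\begin{aligned}
f_P(t)&=|t|-2[\![t\in C_P]\!],\\
g(t)&=|t|-[\![t\text{ agrees with a member of }G\text{ on that member's two leaves}]\!].
\end{aligned}$$

Both functions are non-negative. A triple agrees in this way with at most one member of $G$. So on each product $\prod_i\{0,a_i\}$, both are modular functions minus non-negative multiples of products of indicators, and hence submodular.

The increments of $g$ are non-negative. Those of $f_P$ are $\pm1$, and at most one leaf gives $-1$, because two members of $C_P$ differ in at least two positions. Thus all these functions are $k$-submodular.

Let $\Gamma$ consist of $-g$ and all $-f_P$, and suppose that (6) holds. Let $\tau$ be the total mass of $\mu_D$ on the leaves. Since the costs are non-negative, the extrapolations in (6) satisfy $\langle\gamma,f_P\rangle\ge0$ and $\langle\gamma,g\rangle\ge0$, respectively.

Let $\lambda_P$ equal $1$ on $P$, $-1$ on the other leaves, and $0$ at $0$. The function $\sum_i\lambda_P(t_i)-f_P(t)$ is non-positive. It vanishes on $C_P\cup\{(0,0,0)\}$, whose projections all equal $D$. By (1),

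$$3\langle\mu_D,\lambda_P\rangle\ge\langle\gamma,f_P\rangle\ge0.$$

The average of $\lambda_P$ over $P$ is $-1/3$ on every leaf, so $\tau\le0$.

On the other hand, $|t|-g(t)$ attains its maximum $1$ on $G$, whose projections also equal $D$. So $3\tau\ge1+\langle\gamma,g\rangle\ge1$, a contradiction. By Theorem 2, some problem with real ternary $k$-submodular costs has a fixed point with $U(\varphi)>F^*$.

Both examples concern arbitrary initial messages, as do Theorems 2 and 3. We do not characterise the languages solved from the particular starting point $\varphi^0=0$.
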